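# Tight Trade-offs between Worst-Case and Actual Response Time for Timing-Anomaly-Free DAG Scheduling on a Fixed Number of Processor Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic Dynamic Execution (DDE), due to Zhu et al., removes timing anomalies by fixing the processor type of each task and the order of task starts. It preserves the Worst-Case Response Time (WCRT) of an offline schedule. On $M$ processing units, however, a run can take about $M$ times as long as the best schedule for the actual execution times.

We determine how much of this loss can be avoided for non-preemptive DAGs with a fixed number of processor types and one prescribed type per task. If the WCRT must be optimal, no scheduler can guarantee a factor below $M$. If it may be $1+\varepsilon$ times optimal, where $0<\varepsilon\le1$, the best factor is $\Theta(\min\{M,1/\varepsilon\})$ for deterministic schedulers. For randomized schedulers the best expected factor is $\Theta(\min\{M,1/\sqrt\varepsilon\})$, with the WCRT bound still holding in every run. The lower bounds allow anomalies. The matching schedulers take an optimal offline schedule as input and use timers. They are anomaly-free in the normal sense: shortening tasks never increases the response time.

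## I. Introduction

Real-time schedules are planned with worst-case execution times (WCETs), but most tasks finish sooner. A dispatcher that uses the spare time greedily may cause a *timing anomaly* (TA), in which a shorter task leads to a later completion [2]. The usual remedy keeps the run close to an offline schedule [4]–[9].

Zhu et al. [1] apply this remedy to heterogeneous systems. Their scheduler, DDE, takes a type assignment and a total start order from an all-WCETs schedule, and inherits the length of that schedule as its WCRT. In their experiments the average response time grows by 4.2%. They note that their constraints are sufficient but not necessary.

This leaves two questions. First, can another scheduler keep the same WCRT and make better use of early completions? Second, how much more is possible if the WCRT may grow slightly? The difficulty is that a task started ahead of its turn cannot be stopped, and may occupy a unit that a critical task will soon need.

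We answer both questions up to constant factors, for a fixed number of types and a prescribed type per task. Each run is compared with the optimal schedule for its actual execution times and the same types. The contributions are as follows:

- A scheduler that turns any offline schedule of length $D$ into a normal TA-free execution with WCRT at most $(1+\varepsilon)D$, for $0<\varepsilon\le1$. It is within $O(1/\varepsilon)$ of optimal in every run and within $O(1/\sqrt\varepsilon)$ in expectation. By contrast, DDE can lose $\Omega(M)$ under every choice of constraints.
- A lower bound of $\Omega(\min\{M,1/\varepsilon\})$ for all deterministic schedulers whose WCRT is within $1+\varepsilon$ of optimal.
- A lower bound of $\Omega(\min\{M,1/\sqrt\varepsilon\})$ under the same WCRT requirement, for randomized schedulers and for the average response time under a known distribution. At $\varepsilon=0$ the optimal factor is exactly $M$.

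## II. Preliminary & Motivation

We first fix the model and the performance measures. We then give an example on which DDE is slow and state the main theorem.

### A. Heterogeneous System and Task Model

The platform has $K$ types, with $m_k\ge1$ identical units of type $k$ and $M=\sum_k m_k$. Each task $v$ of a *typed DAG* has a type $\tau(v)$, a positive best-case execution time (BCET), and a WCET $w_v$. It runs without preemption on one unit of its type, after its predecessors have finished.

A *scenario* $p$ gives each task an actual time $p_v$ between its BCET and its WCET. The DAG has *spread* at most $\rho$ if every WCET is at most $\rho$ times the corresponding BCET.

A scheduler knows the DAG and the intervals. It may use timers and leave units idle. It learns $p_v$ only when $v$ finishes, so a deterministic scheduler has the following property.

**(P)** If tasks that are unfinished at time $t$ are lengthened, the run does not change up to and including time $t$.

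The *response time* $R(p)$ is the time of a virtual sink of length zero. The scheduler may execute the sink at any time after all tasks have finished. It is *TA-free* if $p\le p'$ coordinatewise implies $R(p)\le R(p')$. One all-WCETs simulation then gives its exact WCRT. This excludes the normal TAs of [1]. We do not require their strict notion, which compares the progress of every task.

### B. WCRT and Competitive Ratio

Let $\mathrm{OPT}(p)$ be the length of a shortest schedule when $p$ is known. Let $L=L(p)$ be the length of a longest path, and let $U=U(p)=\sum_v p_v/m_{\tau(v)}$. Then

$$\max\{L,\;U/K\}\le \mathrm{OPT}(p)\le L+U. \tag{1}$$

The upper bound holds for every list schedule [2], [3]. To see this, trace a path back from the last task through last-finishing predecessors. At each moment, either a task of this path is running or all units of some type are occupied.

The smallest achievable WCRT is $D^*=\mathrm{OPT}(w)$.

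**Definition 1.** (Safety and Competitive Ratio) A deterministic scheduler is *$\varepsilon$-safe* if $R(p)\le(1+\varepsilon)D^*$ for every $p$. A randomized $\varepsilon$-safe scheduler is a distribution over deterministic $\varepsilon$-safe schedulers. The *competitive ratio* is $\sup_p \mathbb E[R(p)]/\mathrm{OPT}(p)$, where $p$ is fixed independently of the random choices.

Prescribing the types corresponds to Constraint 1 of [1], and the benchmark must respect it too. Otherwise, consider a single task with interval $[\delta,3]$ on one type and time exactly $1$ on another. For $\varepsilon\le1$, a safe scheduler must choose the second type and can lose a factor $1/\delta$.

### C. Motivation

DDE starts tasks in a fixed topological order. It never leaves all units idle, so its ratio is at most $M$. No choice of order does substantially better.

Take $M$ identical units and $M$ disjoint chains of $M$ tasks, each task with interval $[1/M,1]$. Fix any order, and number the chains as in the moving-knife procedure [19]. For $j=1,\dots,M-1$, chain $j$ is the unnumbered chain whose task $j+1$ comes first in the order. The remaining chain is chain $M$.

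Give task $j$ of chain $j$ time $1$, and give all other tasks time $1/M$. Task $j+1$ of chain $j+1$ cannot start before task $j+1$ of chain $j$, which waits for the long task of chain $j$. The long tasks therefore run one after another. So DDE takes time at least $M$, while $\mathrm{OPT}\le2$.

The following theorem describes what can be gained by leaving the fixed order. We read $1/0$ as $\infty$.

**Theorem 1.** Fix $K$. Consider any platform with $K$ types and $M$ units, and let $0\le\varepsilon\le1$ and $1\le\rho\le\infty$. The best competitive ratio that $\varepsilon$-safe schedulers can guarantee on all typed DAGs of spread at most $\rho$ is

$$\Theta\big(\min\{M,\rho,1/\varepsilon\}\big)\ \text{ deterministically},\qquad \Theta\big(\min\{M,\rho,1/\sqrt\varepsilon\}\big)\ \text{ with randomization}.$$

The constants depend only on $K$. For $\varepsilon=0$ and $\rho=\infty$, both ratios equal $M$. The upper bounds are attained by schedulers that are TA-free for every outcome of their random choices.

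## III. System Modeling

We measure the progress of a run by a position in an offline schedule.

A *table* is a feasible schedule for the WCETs, of length $D$. It gives task $v$ the *slot* $[\sigma_v,f_v)$, where $f_v=\sigma_v+w_v$. Both methods for deriving constraints in [1] produce a table.

**Definition 2.** (Aligned State) The state at time $t$ is *aligned at position $a$* if:

1. every task with $\sigma_v<a$ has started, and no task with $\sigma_v>a$ has started;
2. every running task has run for at least $a-\sigma_v$.

The *lag* is then $t-a$.

The initial state is aligned at $0$. In an aligned state, every running task satisfies

$$a-p_v<\sigma_v\le a<f_v. \tag{2}$$

In particular, all tasks have finished if $a\ge D$.

To *replay* the table from an aligned state, advance the position at unit speed and start each unstarted task $v$ at position $\sigma_v$. By (2) and the feasibility of the table, the predecessors of $v$ have finished and a unit of its type is free. Replay preserves both alignment and lag.

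## IV. Definition of a Sprint

A sprint tries to move an extra distance $x$ ahead in the table, at the risk of a delay of $O(Kx)$. We call $x$ its *stake*.

Type $k$ is *congested* while at least $c_k=\max\{1,\lfloor m_k/2\rfloor\}$ of its tasks are running. A task $v$ is *bulky* if $m_{\tau(v)}=1$ and $w_v>x$. Every task *awaits* its predecessors. A bulky task also awaits all tasks of its type that come earlier in the table. Thus $f_u\le\sigma_v$ whenever $v$ awaits $u$.

**Definition 3.** (Sprint) A sprint begins in a state that is aligned at $a$ and has an unfinished task. It uses a clock $\theta$, initially equal to $a$. The clock stands still while some type is congested, and otherwise runs at unit speed. Tasks are started one at a time, each as soon as:

- $\sigma_v\le\theta+x$;
- all tasks that it awaits have finished; and
- its type is not congested.

The sprint is *won* as soon as the state is aligned at $\theta+x$. Otherwise it is *lost* once the clock has stood still for a total of $x/2$. At each instant, completions are processed first, then starts, and then these two tests.

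Let $h\le x/2$ be the total standstill time. Since $c_k\ge m_k/3$,

$$h\le 3\sum_v \frac{\text{time for which }v\text{ runs during the sprint}}{m_{\tau(v)}}. \tag{3}$$

A sprint lost at clock value $\theta$ is followed by a *recovery*. Put $b=\theta+x$, and let $I$ be the set of unfinished tasks with $f_v\le b$.

1. Start nothing for time $x$.
2. List-schedule what remains of $I$, using the units that are not held by tasks outside $I$ at the end of step 1.
3. Start every unstarted task with $\sigma_v<b$, and wait for time $x$.

The next two lemmas are proved in the appendix.

**Lemma 1.** (Progress of a Sprint) A sprint begun at $a$ ends at a clock value $\theta\le\min\{a+L,D\}$. At that moment, every unstarted task has $\sigma_v\ge\theta$, and every running task has run for at least $\theta-\sigma_v$.

**Lemma 2.** (Cost of a Recovery) A recovery is feasible, takes time at most $(2K+3)x$, and leaves the state aligned at $\theta+x$.

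Put $\kappa=2K+4$. Every sprint moves the position from $a$ to $\theta+x$, a distance of at most $L+x$. There are two outcomes:

- A won sprint lasts $\theta-a+h$, so it lowers the lag by at least $x/2$.
- A lost sprint and its recovery last at most $\theta-a+\kappa x$, so they raise the lag by at most $\kappa x$.

Since $\theta\le D$, a sprint begun with lag $g$ ends, together with any recovery, by time

$$D+g+\kappa x. \tag{4}$$

## V. Scheduler & Proofs of the Upper Bounds

The scheduler uses the time gained in one sprint to raise the stake of the next. We first describe it and then prove its guarantees.

### A. The Scheduler

Let $0<\varepsilon\le1$ and $q=1+1/(2\kappa)$. A *series* with initial stake $x$ runs sprints $j=0,1,\dots$ with stakes $q^jx$. It ends after the recovery from its first loss, or when all tasks have finished.

**Algorithm 1.** *Input:* a table of length $D$, and $\varepsilon$.

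1. Draw $\xi$ uniformly from $[1,2]$. Define *checkpoints* $a_i=2^i\xi\varepsilon D$ for $i\ge0$.
2. At position $0$, run a series with initial stake $\varepsilon D/(2\kappa)$.
3. Consider each $a_i<D$ in turn. If the position is at most $a_i$, replay to $a_i$ and run a series with initial stake $\varepsilon a_i/(4\kappa)$.
4. Replay the rest of the table.
5. As soon as all tasks have finished, leave steps 2–4. Execute the sink at the time $F(p)$ defined in (6) below.

The wait in step 5 serves only to make the response time monotone. All upper bounds on the response time remain true without it.

### B. Formal Proof of the Guarantees

Put

$$Z=L+6U,\qquad N=1+\lceil\log_q(4\kappa/\varepsilon^2)\rceil=O(\kappa\log(\kappa/\varepsilon))=O(K^{3/2}/\sqrt\varepsilon).$$

The load near a position $a$ is measured by

$$U_j(a)=\sum_{v:\ |\sigma_v-a|\le(j+1)Z}\frac{p_v}{m_{\tau(v)}}.$$

**Lemma 3.** (Outcome of a Series) Consider a series of Algorithm 1 begun at position $a$ with initial stake $x$. It has at most $N$ sprints.

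1. If it loses no sprint, it finishes all tasks within time $NZ$.
2. If it loses sprint $j$, it ends at a position at most $a+(j+1)Z$, and $q^jx\le6U_j(a)$.

*Proof.* Every initial stake is at least $\varepsilon^2D/(4\kappa)$. Sprint $N-1$ would therefore have stake at least $D$, and no task would remain after it.

A won sprint lasts at most $L+h$. By (3), the standstill times of all sprints sum to at most $3U$. A series without a loss therefore lasts at most $NL+3U\le NZ$.

If sprint $j$ is lost, (3) gives $q^jx\le6U$. So each of the sprints $0,\dots,j$ advances the position by at most $L+6U=Z$.

A task that runs during sprint $j$ was unfinished when the series began. Hence $\sigma_v\ge a-L$, by Definition 2 and (2). Also, $\sigma_v$ is at most the final position. Thus $v$ is counted in $U_j(a)$, and (3) gives $q^jx\le6U_j(a)$. ∎

**Theorem 2.** For every typed DAG, every table of length $D$, and $0<\varepsilon\le1$, Algorithm 1 has the following properties, with absolute constants.

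1. For every $\xi$, it is TA-free and its WCRT is at most $(1+\varepsilon)D$.
2. For every $\xi$ and $p$, $R(p)=O\big(K^{3/2}(L+U)/\varepsilon\big)$.
3. For every $p$, $\mathbb E_\xi[R(p)]=O\big(K^{3/2}(L+U)/\sqrt\varepsilon\big)$.

*Proof.* Let $C$ be the time at which the last task finishes.

**Safety.** A win at stake $x$ lowers the lag by at least $x/2=\kappa(qx-x)$. So the quantity $\text{lag}+\kappa\cdot\text{stake}$ does not increase from one sprint of a series to the next. Hence a whole series raises the lag by at most $\kappa$ times its initial stake.

Over all series, these amounts sum to at most

$$\frac{\varepsilon D}{2}+\sum_{a_i<D}\frac{\varepsilon a_i}{4}\le\varepsilon D.$$

Thus the lag is at most $\varepsilon D$ during replay, and every sprint begins with $\text{lag}+\kappa\cdot\text{stake}\le\varepsilon D$. If the last task finishes during replay, it does so at a position at most $D$. Otherwise (4) applies. In both cases $C\le(1+\varepsilon)D$.

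**Completion time.** Call $p$ *light* if $12\kappa U<\varepsilon D$. By Lemma 3, the first series cannot lose in a light scenario, so $C\le NZ$.

Call a checkpoint $a$ *clear* for $p$ if

$$a\ge2NZ\qquad\text{and}\qquad 6U_j(a)<\frac{q^j\varepsilon a}{4\kappa}\quad\text{for all }j\ge0. \tag{5}$$

All sufficiently large checkpoints are clear. Let $a^*$ be the first clear one, which may exceed $D$. We claim that $C\le3a^*$.

If $a^*\ge D$, this follows from safety, so assume $a^*<D$. Every earlier series begins at a position at most $a^*/2$. If it loses, it ends at a position at most $a^*/2+NZ\le a^*$, so it does not cause $a^*$ to be skipped. A series begun at $a^*$ cannot lose, by (5) and Lemma 3.

Therefore, either the tasks finish during replay by position $a^*$, or some series begun by position $a^*$ never loses. This gives $C\le a^*+\varepsilon D+NZ\le3a^*$.

**TA-freedom.** Define

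$$F(p)=\min\{(1+\varepsilon)D,\;G(p)\},\qquad G(p)=\begin{cases}NZ&\text{if }p\text{ is light},\\ 3a^*&\text{otherwise.}\end{cases} \tag{6}$$

We have shown that $C\le F(p)$. At time $C$ the scheduler knows $p$, so step 5 is feasible and $R=F$.

Fix $\xi$ and shorten some tasks. Then neither $U$, $Z$, nor any $U_j(a)$ increases. So a light scenario stays light, and a clear checkpoint stays clear. Since also $3a^*\ge NZ$, the value of $F$ does not increase. This proves part 1.

**Bound for every run.** In a light scenario, $R\le NZ$. In any other scenario, $R\le2D\le24\kappa U/\varepsilon$. This proves part 2.

**Expected bound.** We may assume that $p$ is not light, so that $\varepsilon D\le2\kappa Z$. Put

$$H=\max\Big\{\varepsilon D,\ 2NZ,\ (2\kappa+1)Z\sqrt{8\kappa/\varepsilon}\Big\}=O\big(K^{3/2}Z/\sqrt\varepsilon\big).$$

The checkpoint $a_i$ is uniform on $[A_i,2A_i]$, where $A_i=2^i\varepsilon D$. Each task is counted in $U_j(a_i)$ with probability at most $2(j+1)Z/A_i$. Hence $\mathbb E[6U_j(a_i)]\le2(j+1)Z^2/A_i$.

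For $A_i\ge H$, Markov's inequality and a union bound give

$$\Pr[a_i\text{ is not clear}]\le\frac{8\kappa Z^2}{\varepsilon A_i^2}\sum_{j\ge0}\frac{j+1}{q^j}=\frac{8\kappa(2\kappa+1)^2Z^2}{\varepsilon A_i^2}\le\frac{H^2}{A_i^2}.$$

Let $i_0$ be the first index with $A_{i_0}\ge H$. Then $A_{i_0}\le2H$, because $A_0\le H$. The event $a^*=a_{i+1}$ requires that $a_i$ is not clear, and $a_{i+1}\le4A_i$. Therefore

$$\mathbb E[a^*]\le2A_{i_0}+\sum_{i\ge i_0}4A_i\frac{H^2}{A_i^2}\le12H.$$

So $\mathbb E[R]\le36H$, which proves part 3. ∎

## VI. Constructions & Proofs of the Lower Bounds

We give one construction for all schedulers and a second for deterministic schedulers. Neither assumes TA-freedom.

Call a table *tight* if every task $v$ begins a path whose WCETs sum to $D-\sigma_v$. Both tables below are tight and begin at time $0$, so $D=D^*$.

**Lemma 4.** (Latest Start) Suppose a table of length $D=D^*$ is tight. In every scenario, a deterministic $\varepsilon$-safe scheduler starts each task $v$ by time $\sigma_v+\varepsilon D$.

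*Proof.* Suppose $v$ starts at time $s$. Lengthen $v$ and its descendants to their WCETs. By (P), $v$ still starts at $s$. Hence $s+D-\sigma_v\le(1+\varepsilon)D$. ∎

### A. Randomized Schedulers

**Theorem 3.** Consider any platform with $M\ge2$ units. Let $1\le n\le M$ be an integer, let $\lambda\ge0$, and put $D=n\lambda+n(n+3)/2$. There is a typed DAG of spread at most $\lambda+n$, with $D^*=D$, such that:

1. the all-BCETs scenario has $\mathrm{OPT}\le\lambda+3n$;
2. if $\varepsilon D<1$, every $\varepsilon$-safe scheduler has response time at least $D$ in every run.

*Proof.* Number the units. For $i=1,\dots,n$, create:

- a source task $g_i$, with the type of unit $i$ and time exactly $\lambda+i$;
- a task $s_i$, with the type of some other unit and interval $[1,\lambda+i]$;
- a set $X_i$ containing $m_k$ tasks of each type $k$, all with time exactly $1$.

Both $g_i$ and $s_i$ precede all of $X_i$. For $i<n$, all of $X_i$ precedes $s_{i+1}$.

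Put $T_1=0$ and $T_{i+1}=T_i+\lambda+i+1$. The table starts $g_i$ and $s_i$ at $T_i$, and starts $X_i$ at $T_{i+1}-1$. It is tight and has length $T_{n+1}=D$.

With BCETs, first run all the $g_i$ in parallel, and then run $s_1,X_1,\dots,s_n,X_n$. This takes time $\lambda+3n$.

For part 2, fix the random choices. We show by induction on $i$ that no $g_j$ with $j\ge i$ starts before $T_i$. This is trivial for $i=1$.

Suppose it holds for $i$. By precedence and Lemma 4, every task of $X_i$ starts in $[T_{i+1}-1,\ T_{i+1}-1+\varepsilon D]$. Since $\varepsilon D<1$, the set $X_i$ occupies every unit just before $T_{i+1}$.

A task $g_j$ with $j>i$ starts no earlier than $T_i$ and lasts at least $T_{i+1}-T_i$. If it started before $T_{i+1}$, it would also be running just before $T_{i+1}$, which is impossible. This completes the induction.

In particular, $g_n$ starts no earlier than $T_n$, so $X_n$ finishes no earlier than $D$. ∎

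### B. Deterministic Schedulers

The previous construction fills the whole platform once per level, and this work is counted in $\mathrm{OPT}$. Against a deterministic scheduler, an adversary can supply such work only when the scheduler tries to get ahead. Every attempt then uses up a proportional part of the WCRT allowance.

**Theorem 4.** Let $n\ge1$ be an integer, let $m\ge30n$, and let $\varepsilon\le1/(100n)$. On $m$ identical units there is a DAG of spread at most $10n$ on which every deterministic $\varepsilon$-safe scheduler has competitive ratio at least $4n/9$.

**The DAG.** Put $T_i=8i$, $D=8n+2$, and $\eta=1/(10n)$. For $0\le i<n$, the table on $[T_i,T_{i+1})$ is as follows.

| Slot, relative to $T_i$ | Block | Pacer tasks | Guard | Spine tasks |
|---|---|---|---|---|
| $[0,2)$ | $B_i$, with $m-1$ tasks | – | – | $1$ |
| $[2,3)$ | – | $1$ | – | $m-1$ |
| $[3,6)$ | – | $1$ | $g_{i+1}$ | $m-2$ |
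| $[6,7)$ | – | $1$ | $g_{i+1}$ | $m-2$ |
| each of $m$ *fine* slots of length $1/m$ in $[7,8)$ | – | $1$ | $g_{i+1}$ | $m-2$ |

The guard $g_{i+1}$ is a single task of length $5$. All other entries are separate tasks for each slot. The table ends with a block $B_n$ of $m-1$ tasks and one spine task in $[T_n,T_n+2)$. The spine tasks of one slot form a *layer*.

Guards and pacers have fixed times, equal to the lengths of their slots. For block and spine tasks, the WCET is the slot length and the BCET is $\eta$ times the WCET. The edges are:

- The guard $g_i$, for $i\ge1$, is a source and precedes all of $B_i$.
- The pacers in $[T_i+2,T_{i+1})$ form a chain in table order, preceded by all of $B_i$.
- A spine task is preceded by every task whose slot ends no later than its own slot begins.

Every slot ends at the start of a layer or at $D$, so the table is tight. Since $\varepsilon D\le0.1$, Lemma 4 shows that in every scenario

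$$\text{each task }v\text{ starts by time }\sigma_v+0.1. \tag{7}$$

**The adversary.** Let $t_i$ be the time at which the third task of $B_i$ starts, and $z_i$ the time at which its last task starts.

- One task of $B_i$ started at $z_i$, the *straggler*, gets time $2$.
- Every other task of $B_i$ runs until time $z_i+2\eta$ or until its WCET expires, whichever is first.
- For $i\ge1$, a spine task with a fine slot in $[T_i-1,T_i)$ gets its WCET if it starts in $[t_i,z_i)$.
- Every other spine task gets its BCET.

These rules use only starts that have already occurred. They therefore define a scenario $p$ on which the deterministic scheduler produces this same run.

Put $e_i=z_i-T_i$ and $d_i=z_i-t_i\ge0$. By (7), $e_i\le0.1$. The straggler and the pacers after it ensure that

$$\text{a pacer or spine task with }\sigma_v\in[T_i+2,T_{i+1})\text{ starts no earlier than }\sigma_v+e_i. \tag{8}$$

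The next two lemmas concern this run and are proved in the appendix.

**Lemma 5.** (Guards Cannot Run Far Ahead) Suppose $i<n$ and $e_i\ge-0.1$. Then no guard starts in $(T_i-2.5,\ T_i+2+e_i)$, and at most one guard starts in $(T_i+1.5,\ T_i+6+e_i)$.

**Lemma 6.** (Early Starts Cause Lasting Delay) Suppose $i<n$ and $e_i\ge-0.1$. If $g_{i+1}$ starts no earlier than $T_i+2+e_i$, then

$$e_{i+1}\ge e_i+\frac{d_{i+1}}2-\frac3m. \tag{9}$$

*Proof of Theorem 4.* We prove by induction, for $0\le i\le n$, that $e_i\ge-3i/m$ and that no $g_j$ with $j>i$ starts before $T_i+2+e_i$. Note that $3n/m\le0.1$.

**Base case.** We have $e_0=z_0\ge0$. Lemma 5 gives the claim about the guards.

**Inductive step.** Assume the claim for some $i<n$. Lemma 6 gives (9), and hence the bound on $e_{i+1}$. If $i+1=n$, nothing more is needed.

Otherwise, by the hypothesis and (7), $g_{i+1}$ starts in $[T_i+2+e_i,\ T_i+3.1]$. It is thus the one guard allowed by the second part of Lemma 5. So no later guard starts before $T_i+6+e_i$. The first part of Lemma 5, applied to $i+1$, excludes the interval $(T_i+5.5,\ T_{i+1}+2+e_{i+1})$. This completes the induction.

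**The response time.** The last straggler finishes at $T_n+e_n+2$, so $R(p)>8n$.

**The optimum.** Summing (9) gives $\sum_{i=1}^n d_i\le2(e_n-e_0+3n/m)\le0.4$. Also $d_0\le z_0\le0.1$. Hence $\sum_{i=0}^n d_i\le0.5$.

Write each $p_v$ as $\eta w_v$ plus an *excess*. Since $\eta D\le1$, the terms $\eta w_v$ contribute at most $m$ to the total work and at most $1$ to any path. The excesses are bounded as follows.

- Guards and pacers contribute at most $11n$.
- In $B_i$, the straggler and the first two tasks to start contribute at most $6$. Each other task contributes at most $d_i$.
- The lengthened spine tasks associated with $B_i$, for $i\ge1$, run within $[t_i,z_i+1/m]$. They contribute at most $md_i+1$ to the work and at most $d_i+1/m$ to any path.

The total work is thus at most $2m+18n+6\le3m$, so $U\le3$.

A path that enters the spine never leaves it. Its earlier part uses at most one guard, one block task, and one pacer chain, so that part has length at most $13$. Hence $L\le13+1+0.5+n/m\le15$.

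By (1), $\mathrm{OPT}(p)\le18$. The ratio is therefore at least $8n/18=4n/9$. ∎

### C. Proof of the Main Theorem

*Proof of Theorem 1.* **Upper bounds.** Take an optimal table. Run each task on its table unit as soon as its predecessors and the earlier tasks on that unit have finished. The response time is the length of a longest path in a fixed DAG, so it is monotone in $p$.

This response time is at most $D^*\le\rho\,\mathrm{OPT}(p)$. It is also at most $\sum_vp_v\le M\,\mathrm{OPT}(p)$. So this scheduler is $0$-safe, is TA-free, and has ratio at most $\min\{M,\rho\}$.

For $\varepsilon>0$, Theorem 2 and (1) give the ratio $O(1/\varepsilon)$ with $\xi=1$, and the ratio $O(1/\sqrt\varepsilon)$ with random $\xi$. We use whichever scheduler has the smaller bound.

**Lower bounds.** For randomized schedulers, apply Theorem 3 with $\lambda=0$ and $n=\lfloor\min\{M,\rho,1/(2\sqrt\varepsilon)\}\rfloor$. Then $\varepsilon D\le2\varepsilon n^2<1$, and the ratio is at least $(n+3)/6$.

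For deterministic schedulers, apply Theorem 4 to a type with $m\ge M/K$ units, with $n=\lfloor\min\{m/30,\rho/10,1/(100\varepsilon)\}\rfloor$. In either case, if $n=0$ or $M=1$, the trivial lower bound of $1$ suffices.

Finally, let $\varepsilon=0$ and $\rho=\infty$. Theorem 3 with $n=M$ gives ratios that tend to $M$ as $\lambda\to\infty$. ∎

**Corollary 1.** (Average Response Time) In the setting of Theorem 1, let $p$ have a known distribution, possibly with correlations. Some deterministic, TA-free, $\varepsilon$-safe scheduler has

$$\mathbb E[R]=O\big(\min\{M,\rho,1/\sqrt\varepsilon\}\big)\,\mathbb E[\mathrm{OPT}].$$

In the worst case over DAGs and distributions, this order cannot be improved by any $\varepsilon$-safe scheduler.

*Proof.* Average the randomized upper bound over $p$, and fix a value of $\xi$ that is at least as good as the mean. For the lower bound, use Theorem 3 with all probability on the all-BCETs scenario. ∎

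## VII. Related Work

Graham [2] studied scheduling anomalies and bounded the length of list schedules, and Jaffe [3] extended the bound to typed tasks. By (1), list scheduling is $K$-safe and $(K+1)$-competitive. Theorem 1 covers tighter WCRT requirements.

The closest line of work exploits early completions while preserving the guarantees of an offline schedule. It includes Manacher's stabilization [4], resource reclaiming [5], [6], and stable dispatchers that scan a window of the priority list [7]. It continues with the TA-free schedulers of [8], [9], and [1], and more recently with cause-effect chains [10]. Following a table, looking ahead in it, and waiting in order to remove anomalies are ideas from this literature. We know of no earlier bounds on the best competitive ratio as a function of the WCRT allowance.

Trade-offs of a related form appear in scheduling with predictions. The bounds in [11]–[13] concern preemptive scheduling for total completion time, where two algorithms can share a processor in time. That tool is unavailable here. Alghouass et al. [14] trade the predicted makespan against the worst-case makespan for assignments of jobs to machines. Baruah [15] minimizes typical delay under a hard worst-case bound in routing.

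Some ingredients of our proofs have precedents elsewhere. Paying for risky actions out of earlier gains is the principle of conservative bandits [16]. Geometric checkpoints with a random offset are standard in online search [17]. Alternating long tasks with wide stages, as in Theorem 3, also appears in bad examples for particular DAG heuristics [18].

## VIII. Conclusion

For typed DAGs with a fixed number of types, we have determined up to constant factors how much a tight WCRT costs in actual response time. At the optimal WCRT and with unrestricted spread, the factor $M$ of DDE cannot be improved. An allowance of $\varepsilon$ caps the loss at order $1/\varepsilon$ deterministically and $1/\sqrt\varepsilon$ with randomization. Both orders are optimal when $M$ and the spread are large enough.

Our constants are large, and we make no claim about performance on small platforms. We have not determined the optimal dependence on $K$. Algorithm 1 is proved TA-free only in the normal sense.

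## Appendix

**Proof of Lemma 1: Progress of a Sprint.**

Ignore the tasks that finished before the sprint, and imagine that the sprint continues without its two stopping tests. The clock stands still only while some task runs, so it tends to infinity. By induction on $\sigma_v$, every task finishes.

Let $\beta_v$ be the clock value when $v$ finishes. For a task not yet started at the beginning, let $\alpha_v$ be the clock value when it starts. Once the first two start conditions hold, $v$ waits only while its type is congested, and the clock then stands still. Hence

$$\alpha_v\le\max\Big\{a,\ \sigma_v-x,\ \max_{v\text{ awaits }u}\beta_u\Big\},\qquad \beta_v\le\alpha_v+p_v. \tag{10}$$

A bulky task congests its type while it runs, so it has $\beta_v=\alpha_v$.

Let $L_v$ be the length under $p$ of a longest path ending with $v$. We prove three statements by induction on $\sigma_v$:

- (i) $\beta_v\le f_v$, and $\alpha_v\le\sigma_v$ where $\alpha_v$ is defined;
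- (ii) $\beta_v\le\max\{a+L_v,\ f_v-x\}$;
- (iii) $\beta_v\le a+L$ or $\alpha_v\le\sigma_v-x$.

If $v$ is running at the beginning, alignment gives $\beta_v\le\min\{f_v,a+p_v\}$. All three statements follow.

Otherwise $\sigma_v\ge a$, and every awaited task has $\beta_u\le f_u\le\sigma_v$. So (10) gives (i). For (ii) and (iii) there are two cases.

- **Case 1: $v$ is not bulky.** It awaits only predecessors. By (10) and (ii) for those tasks, $\alpha_v\le\max\{a+L_v-p_v,\ \sigma_v-x\}$. This gives (ii) and (iii).
- **Case 2: $v$ is bulky.** Then $\beta_v=\alpha_v\le\sigma_v<f_v-x$, which gives (ii). By (10) and (ii) for the awaited tasks, $\beta_v=\alpha_v\le\max\{a+L,\ \sigma_v-x\}$. This gives (iii).

Now consider the last moment at which $\theta=a+L$. By (iii), every unfinished task has $\alpha_v\le\sigma_v-x$. Such a task has started if $\sigma_v<\theta+x$. If it is running, it has run for at least $\theta-\alpha_v\ge\theta+x-\sigma_v$. No task with $\sigma_v>\theta+x$ has started. So the state is aligned at $\theta+x$.

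The state is also aligned at $\theta+x$ when the last task finishes, and then $\theta\le D$ by (i). The real sprint therefore ends with $\theta\le\min\{a+L,D\}$.

At its end, an unstarted task has $\theta\le\alpha_v\le\sigma_v$. A running task that started during the sprint has run for at least $\theta-\alpha_v\ge\theta-\sigma_v$. One that started earlier has run for at least $(a-\sigma_v)+(\theta-a)$. ∎

**Proof of Lemma 2: Cost of a Recovery.**

By Lemma 1, the remaining time of a task in $I$ is at most the length of the part of its slot that lies in $[\theta,b]$. So every path in $I$ has remaining length at most $x$. Every unfinished predecessor of a task with $\sigma_v\le b$ belongs to $I$.

Let $n_k$ be the number of units of type $k$ available to $I$ in step 2. We claim that the remaining type-$k$ work of $I$ is at most $2n_kx$. Consider the $m_k-n_k$ tasks of type $k$ outside $I$ that are running at the end of step 1.

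- **Case 1: none of them started during the sprint.** Each has $\sigma_v\le a\le\theta$ and $f_v>b$. In the table, they leave only $n_k$ units throughout $[\theta,b]$. So the work is at most $n_kx$.
- **Case 2: one started during the sprint, and $m_k\ge2$.** After the last type-$k$ start of the sprint, at most $c_k\le m_k/2$ such tasks were running. So $n_k\ge m_k/2$, and the work is at most $m_kx\le2n_kx$.
- **Case 3: one started during the sprint, and $m_k=1$.** This task outlasted step 1, so it is bulky. All earlier tasks of its type have therefore finished, and all later ones have slots ending after $b$. So the work is zero.

By the list-scheduling bound behind (1), step 2 takes at most $x+2Kx$. The three steps together take at most $(2K+3)x$.

In step 3, the tasks to be started have no unfinished predecessors. These tasks and the running tasks all satisfy $\sigma_v\le b<f_v$, so they fit on the platform together.

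A task started in step 3 has $\sigma_v\ge\theta$. A task that was running at the loss had already run for at least $\theta-\sigma_v$. After the final wait, every running task has therefore run for at least $b-\sigma_v$. No task with $\sigma_v>b$ has started, so the state is aligned at $b$. ∎

**Proof of Lemma 5: Guards Cannot Run Far Ahead.**

Let $\sigma$ be $T_i+2$ or $T_i+6$. Lengthen the layer with slot $[\sigma,\sigma+1)$ to its WCET. By (8) and (P), the run is unchanged up to time $\sigma+e_i$. In particular, the straggler still starts at $z_i$, so (8) holds for this $i$ in the new run as well.

By (7) and (8), the tasks of the layer and the pacer of this slot all start within $0.1$ of $\sigma$. So all of them are running at time $\sigma+0.5$. They leave no unit free if $\sigma=T_i+2$, and one unit free if $\sigma=T_i+6$.

Any guard that starts in $(\sigma-4.5,\ \sigma+e_i)$ in the original run is also running at time $\sigma+0.5$ in the new run. Both claims follow. ∎

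**Proof of Lemma 6: Early Starts Cause Lasting Delay.**

Write $T,t,z,d$ for $T_{i+1},t_{i+1},z_{i+1},d_{i+1}$, and put $y=T+e_i-t$.

By the assumption on $g_{i+1}$, no task of $B_{i+1}$ starts before $T-1+e_i\ge T-1.1$. Hence $y\le1$, and no WCET in this block expires before $T+0.9$. Since $z\le T+0.1$, all $m-1$ tasks of the block are running at time $z$. At least three of them run throughout $[t,z]$.

Consider the fine layers in $[T-1,T)$ whose table start $\sigma$ satisfies $\sigma+e_i\ge t$. There are more than $my-1$ of them. By (8), none of their tasks starts before $t$. We count these layers in three groups.

- **Layers finished by $z$.** Their tasks start in $[t,z)$, so each takes time $1/m$. A layer has $m-2$ tasks and at most $m-3$ available units, so it takes at least $2/m$. Layers run one after another. There are therefore at most $md/2$ such layers.
- **Layers begun before $z$ and unfinished at $z$.** By precedence there is at most one.
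- **Layers not begun before $z$.** Let there be $r$ of them. Lengthen their tasks and all of $B_{i+1}$ to their WCETs. By (P), the run is unchanged up to $z$, and the block now holds $m-1$ units throughout $[z,T+0.9)$. The $r$ layers precede the spine task whose slot begins at $T$. By (7), they must finish by $T+0.1$, using the one remaining unit. Thus $r(m-2)/m\le T+0.1-z\le1.2$. Since $m\ge30$, this gives $r\le1$.

Altogether, $my-1<md/2+2$, so $y<d/2+3/m$. Finally,

$$e_{i+1}-e_i=z-T-e_i=d-y\ge\frac d2-\frac3m.\qquad∎$$
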